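# A Short Proof of Convergence of the DiSync Time Synchronization Algorithm under Deterministic and Markovian Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two convergence theorems of Liao and Barooah for DiSync, an algorithm that estimates clock skews and offsets from noisy difference measurements. The gain is $c_1/(k+c_2)$, and the noise is pairwise independent in time, with constant mean and uniformly bounded second moment. For deterministic graph sequences that have time averages and are jointly connected over windows of fixed length, the estimation error converges in mean square to an explicit bias. For graphs driven by a finite ergodic Markov chain that is independent of the noise and has a connected union graph, the noise-averaged error converges almost surely to that bias, and the remainder vanishes in mean square. Both theorems follow from one change of variable in the noise-free recursion, which replaces the switching Laplacian by its time average.

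**Index Terms.** Time synchronization, stochastic approximation, switching topology, averaging, mean square convergence.

## I. Introduction

Sensor nodes need a common time to coordinate transmissions and sleep periods. At global time $t$, however, the clock of node $u$ reads $\alpha_u t+\beta_u$, with an unknown skew $\alpha_u$ and offset $\beta_u$. Neighbors can measure the differences of their log-skews and offsets, but the measurements are noisy, and the neighbors change as the nodes move. Jacobi-type algorithms leave a positive steady-state variance in this setting [2]. Liao and Barooah [1] introduced the DiSync algorithm, whose decreasing gain removes this variance, and proved its convergence under deterministic and Markovian switching.

Their analysis rests on four lemmas, none of which is proved in [1], and draws on two lines of work. The first is consensus with measurement noise [3], [4]. The variance is handled by two lemmas of this kind, one for each switching model, with proofs deferred to the thesis [5]. The second is linear stochastic approximation with coefficients that converge only on average. The mean is handled by theorems of Györfi [6] and Kouritzin [7]. This line also includes the Banach space theory of Walk and Zsidó [8] and the rate results of Kouritzin and Sadeghi [9]. The nonlinear theorem of Laruelle and Pagès [10] requires a rate of averaging, which the deterministic hypotheses of [1] do not provide.

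In this paper, we prove both theorems under the hypotheses of [1], restated as Assumptions 1–5 below. The argument has two steps.

1. In the noise-free recursion, we add to the state a correction made of two running averages. Its increments cancel the fluctuations of the coefficients, and convergence follows from one identity and one scalar inequality (Lemma 1).
2. The same lemma shows that the effect of each individual noise sample dies out. The variance then tends to zero by dominated convergence (Lemma 2).

No separate stability analysis is needed for the variance, and the two switching models share one proof. We use no contraction estimates over blocks of time, no preliminary proof that the iterates are bounded, and no martingale or mixing arguments. Beyond elementary analysis, the only outside result is the ergodic theorem for finite Markov chains.

The statement of Lemma 1 is known: it is a bounded-coefficient version of the results in [6]–[8], which are the closest earlier work. Its proof here adapts the classical near-identity transformation of averaging theory [11], a relative of the perturbed-state method [12]. Auxiliary running averages of the noise appear in [13], [14], and the final scalar step is of the type used by Chung [15]. Deducing mean square consensus from the convergence of products of the update matrices is an idea found in Huang [16]. Our contribution is the short, complete proof obtained by combining these devices.

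## II. Problem Formulation

Each node $u\in\mathcal V=\{1,\dots,n\}$ has a constant scalar variable $x_u$, which stands for its log-skew or its offset. The nodes in $\mathcal V_b=\{1,\dots,n_b\}$ have to estimate their variables. The remaining nodes, of which there is at least one, are reference nodes and know theirs.

At step $k=0,1,\dots$, the network is an undirected graph $\mathcal G(k)=(\mathcal V,\mathcal E(k))$, in which $u$ has the set of neighbors $\mathcal N_u(k)$. For each $v\in\mathcal N_u(k)$, node $u$ has a measurement

$$
\zeta_{u,v}(k)=x_u-x_v+\epsilon_{u,v}(k), \tag{1}
$$

where $\epsilon_{u,v}(k)$ is noise. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and sums over $j<k$ start at $j=0$.

## III. The DiSync Algorithm

The iteration schedule of [1, Sec. III-A] gives all nodes a common iteration index. The convergence theorems of [1] concern the resulting synchronous update, in which each $u\in\mathcal V_b$ computes

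$$
\hat x_u(k+1)=\hat x_u(k)+m(k)\sum_{v\in\mathcal N_u(k)}\big(\hat x_v(k)+\zeta_{u,v}(k)-\hat x_u(k)\big). \tag{2}
$$

Here $m(k)$ is the gain. Reference nodes keep $\hat x_u(k)=x_u$.

## IV. Convergence Analysis of the DiSync Algorithm

Let $e(k)$ be the vector of errors $\hat x_u(k)-x_u$, $u\in\mathcal V_b$. Let $\epsilon(k)$ stack the $\epsilon_{u,v}(k)$ for $u\in\mathcal V_b$ and $v\ne u$, with dummy entries for absent edges. By (1) and (2),

$$
e(k+1)=\big(I-m(k)L_b(k)\big)e(k)+m(k)D(k)\epsilon(k). \tag{3}
$$

The $0$–$1$ matrix $D(k)$ is defined by $(D(k)\epsilon)_u=\sum_{v\in\mathcal N_u(k)}\epsilon_{u,v}$, so $\|D(k)\|^2\le n$. The grounded Laplacian $L_b(k)$ is the symmetric matrix with

$$
w^TL_b(k)w=\sum_{\{u,v\}\in\mathcal E(k)}(w_u-w_v)^2, \tag{4}
$$

where $w\in\mathbb R^{n_b}$ is extended by zero on the reference nodes. Its eigenvalues lie in $[0,2n]$.

**Assumption 1.** For all $k$, $E[\epsilon(k)]=\gamma$ and $E\|\epsilon(k)\|^2\le\sigma^2<\infty$. The vectors $\epsilon(k)$ and $\epsilon(j)$ are independent for $k\neq j$. The initial error is independent of the noise, and $E\|e(0)\|^2<\infty$.

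We read the "bounded second moment" of [1] as a bound uniform in $k$. Finiteness for each $k$ would not suffice: on a permanent edge, independent noise of variance $m(k)^{-2}$ keeps the error variance at least $1$.

**Assumption 2.** The gain is $m(k)=c_1/(k+c_2)$ and is positive for all $k\ge0$. Equivalently, it has this form with $c_1,c_2>0$.

For $k\ge j$, define

$$
\Phi(k,j)=\big(I-m(k-1)L_b(k-1)\big)\cdots\big(I-m(j)L_b(j)\big),\qquad \Phi(j,j)=I.
$$

Solving (3) gives

$$
e(k)=\Phi(k,0)e(0)+\mu(k)+\tilde e(k), \tag{5}
$$

where

$$
\mu(k)=\sum_{j<k}m(j)\Phi(k,j+1)D(j)\gamma,\qquad
\tilde e(k)=\sum_{j<k}m(j)\Phi(k,j+1)D(j)\big(\epsilon(j)-\gamma\big).
$$

### A. Deterministic Topology Switching

In this subsection the theorem concerns a nonrandom sequence of graphs.

**Assumption 3.** There is an integer $d\ge1$ such that any $d$ consecutive graphs $\mathcal G(k),\dots,\mathcal G(k+d-1)$ have a connected union.

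**Assumption 4.** The time averages converge:

$$
\frac1k\sum_{j<k}L_b(j)\to\bar L_b,\qquad \frac1k\sum_{j<k}D(j)\to\bar D. \tag{6}
$$

**Theorem 1** ([1, Theorem 1]). *Under Assumptions 1–4, the matrix $\bar L_b$ is invertible and*

$$
\lim_{k\to\infty}E\big\|e(k)-\bar L_b^{-1}\bar D\gamma\big\|^2=0 .
$$

We first prove two lemmas, which also serve the Markovian case. The first is deterministic, and in it we write $m_k$ for $m(k)$.

**Lemma 1.** *Let Assumption 2 hold. Let $A_k$ and $b_k$ be bounded sequences of square matrices and vectors with*

$$
\frac1k\sum_{j<k}A_j\to A,\qquad \frac1k\sum_{j<k}b_j\to b,
$$

*where $A$ is symmetric and positive definite. If $z_{k+1}=z_k+m_k(b_k-A_kz_k)$ for all large $k$, then $z_k\to A^{-1}b$.*

*Proof.* Replacing $z_k$ by $z_k-A^{-1}b$ and $b_k$ by $b_k-A_kA^{-1}b$, we may assume that $b=0$. For large $k$, put

$$
R_k=m_{k-1}\sum_{j<k}(A_j-A),\qquad r_k=m_{k-1}\sum_{j<k}b_j,\qquad y_k=z_k+R_kz_k-r_k .
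$$

Since $km_{k-1}\to c_1$, both $R_k$ and $r_k$ tend to zero. Hence

$$
\|y_k-z_k\|=o(1+\|z_k\|),\quad\text{and so}\quad 1+\|z_k\|\le2(1+\|y_k\|)\ \text{ for large }k. \tag{7}
$$

From $m_k=(1-m_k/c_1)\,m_{k-1}$ we get

$$
R_{k+1}-R_k=m_k\big(A_k-A-R_k/c_1\big),\qquad r_{k+1}-r_k=m_k\big(b_k-r_k/c_1\big).
$$

Substitute these, and the recursion for $z_k$, into

$$
y_{k+1}-y_k=(I+R_{k+1})(z_{k+1}-z_k)+(R_{k+1}-R_k)z_k-(r_{k+1}-r_k).
$$

The term $m_k(b_k-A_kz_k)$ cancels, leaving

$$
y_{k+1}=(I-m_kA)y_k+m_k\rho_k,\qquad
\rho_k=R_{k+1}(b_k-A_kz_k)+(A-I/c_1)(y_k-z_k). \tag{8}
$$

By (7) and the boundedness of $A_k$ and $b_k$, we have $\|\rho_k\|=o(1+\|y_k\|)$.

Let $\lambda>0$ be the smallest eigenvalue of $A$, and fix $\theta>0$. For large $k$, we have $\|I-m_kA\|=1-\lambda m_k$ and $\|\rho_k\|\le\frac\lambda2(\theta+\|y_k\|)$. Then (8) gives

$$
\|y_{k+1}\|-\theta\le\Big(1-\frac{\lambda m_k}{2}\Big)\big(\|y_k\|-\theta\big).
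$$

The factors $1-\lambda m_k/2$ are positive for such $k$, and their product tends to zero because $\sum m_k=\infty$. Thus $\limsup\|y_k\|\le\theta$. As $\theta$ is arbitrary, $y_k\to0$, and (7) gives $z_k\to0$. $\square$

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let the graph sequence, random or not, be independent of the noise sequence. Suppose that (6) holds almost surely, with nonrandom limits and with $\bar L_b$ positive definite. Then:*

*(a) almost surely, $\mu(k)\to\bar L_b^{-1}\bar D\gamma$, and $\Phi(k,j)\to0$ as $k\to\infty$ for every $j$;*

*(b) $E\|\tilde e(k)\|^2\to0$.*

*Proof.* (a) Fix a graph sequence satisfying (6), and take $A_k=L_b(k)$ in Lemma 1. The vector $\mu(k)$ obeys the recursion of that lemma with $b_k=D(k)\gamma$. Each column of $\Phi(k,j)$ obeys it for $k\ge j$ with $b_k=0$.

(b) Once $m(k)\le1/n$, we have $\|I-m(k)L_b(k)\|\le1$. Each of the finitely many earlier factors has norm at most $1+2n\,m(0)$. Hence $\|\Phi(k,j)\|\le K$ for a constant $K$ that does not depend on $k$, $j$ or the graphs.

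Given the graphs, the summands of $\tilde e(k)$ are centered and uncorrelated. Therefore

$$
E\|\tilde e(k)\|^2\le n\sigma^2\sum_{j<k}m(j)^2\,E\|\Phi(k,j+1)\|^2. \tag{9}
$$

For each $j$, the expectation on the right is at most $K^2$, and it tends to zero by (a) and bounded convergence. Since $\sum m(j)^2<\infty$, the sum tends to zero by dominated convergence. $\square$

*Proof of Theorem 1.* Let $w\in\mathbb R^{n_b}$ be nonzero. Extended by zero on the reference nodes, $w$ is not constant. Let $\delta>0$ be the smallest nonzero value of $(w_u-w_v)^2$ over $u,v\in\mathcal V$.

Every connected graph on $\mathcal V$ has an edge with $w_u\neq w_v$. By (4) and Assumption 3, any $d$ consecutive terms $w^TL_b(k)w$ therefore sum to at least $\delta$. So $w^T\bar L_bw\ge\delta/d$, and $\bar L_b$ is positive definite.

Lemma 2 now applies. Since $\Phi(k,0)$ and $\mu(k)$ are nonrandom, (5) yields

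$$
\Big(E\big\|e(k)-\bar L_b^{-1}\bar D\gamma\big\|^2\Big)^{1/2}
\le\|\Phi(k,0)\|\big(E\|e(0)\|^2\big)^{1/2}+\big\|\mu(k)-\bar L_b^{-1}\bar D\gamma\big\|+\big(E\|\tilde e(k)\|^2\big)^{1/2}.
$$

All three terms tend to zero. $\blacksquare$

### B. Markovian Topology Switching

**Assumption 5.** The sequence $\{\mathcal G(k)\}$ is a homogeneous ergodic Markov chain on a finite set of graphs $\{\mathcal G_1,\dots,\mathcal G_N\}$ whose union is connected. The processes $\{\mathcal G(k)\}$ and $\{\epsilon(k)\}$ are independent.

Let $\pi$ be the stationary distribution, all of whose entries are positive. Let $L_{b,i}$ and $D_i$ be the matrices of $\mathcal G_i$, and set

$$
\bar L_b=\sum_{i=1}^N\pi_iL_{b,i},\qquad \bar D=\sum_{i=1}^N\pi_iD_i .
$$

Write $E_\epsilon$ for expectation over the noise, with the graph sequence and $e(0)$ held fixed. By (5),

$$
E_\epsilon[e(k)]=\Phi(k,0)e(0)+\mu(k),\qquad e(k)-E_\epsilon[e(k)]=\tilde e(k). \tag{10}
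$$

**Theorem 2** ([1, Theorem 2]). *Under Assumptions 1, 2 and 5, the matrix $\bar L_b$ is invertible,*

$$
\lim_{k\to\infty}E\big\|e(k)-E_\epsilon[e(k)]\big\|^2=0,
$$

*and $E_\epsilon[e(k)]\to\bar L_b^{-1}\bar D\gamma$ almost surely.*

*Proof of Theorem 2.* For a finite irreducible Markov chain with any initial distribution, the fraction of time spent in state $i$ converges almost surely to $\pi_i$ [17, Theorem 1.10.2]. Hence (6) holds almost surely.

With $w$ and $\delta$ as in the proof of Theorem 1, connectedness of the union gives $w^T\bar L_bw\ge\delta\min_i\pi_i>0$. So Lemma 2 applies. By (10), its parts (b) and (a) give the two asserted limits. $\blacksquare$

**Remark 1.** Theorem 2 also holds if $E_\epsilon$ is taken to average over $e(0)$ as well. This changes $E_\epsilon[e(k)]$ by $\Phi(k,0)\big(E[e(0)]-e(0)\big)$. That term tends to zero almost surely, and also in mean square, since its norm is at most $K\|e(0)-E[e(0)]\|$.

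## V. Conclusion

Under the hypotheses of [1], both convergence theorems for DiSync reduce to the identity (8) and the orthogonality bound (9). The identity turns the switching recursion into the averaged one, up to a small remainder. The bound transfers this noise-free convergence to the variance. The switching model is needed only to ensure that the time averages exist and that the averaged grounded Laplacian is positive definite. The form $c_1/(k+c_2)$ of the gain is what makes $R_k$ and $r_k$ vanish without any rate in (6), and we make no claim about other gains.
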